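# The Limits of Local Importance Sampling in Federated Learning: Optimal Weights and a Lower Bound for All Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local importance sampling lets each client in federated learning reweight the data categories it holds. When categories are missing, no local weights reproduce the global distribution. We ask which weights are then best, and whether any other use of the local data can do better. For $\mu$-strongly convex losses, both answers depend on one number $\Lambda$, obtained from the assignment of $C$ categories to $K$ clients by a semidefinite program. Let $G$ bound the category gradients at the optimum. Jointly chosen weights give error $\Lambda G/\mu$ after one averaging step and $6\Lambda G/(\mu R)$ after $R$ rounds. Our main result is that, for large condition number and dimension, no protocol improves on this by more than a factor $O(\sqrt{\log K})$. This holds for every assignment, with unlimited local computation and messages exponentially long in the dimension. The factor cannot be made constant: we construct a federation in which negative weights gain a factor $\Omega(\log\log K)$. We also show that choosing the weights client by client can lose a factor $\Omega(\sqrt C)$ in one-shot aggregation.

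## I. Introduction

### A. Background

In federated learning (FL), clients train on their own data and a server combines the results [2]. A central difficulty is label skew: clients hold the categories in different proportions and often lack some entirely. An inexpensive remedy is local importance sampling (IS), in which a client changes how often it draws each category [1], [3].

Zhu *et al.* [1] gave a convergence analysis of this remedy, called ISFL. In their bound, client $k$ contributes the factor $(1+\|q^k-p\|^2)\sum_i q_i^kL_{k,i}^2$. Here $p$ is the global category distribution, $q^k$ is the local sampling distribution, and $L_{k,i}$ are gradient Lipschitz constants. They select the weights by treating these factors as $K$ separate minimization problems.

### B. Motivation

The bound of [1] contains a term $2CG^2$ that depends on neither the weights nor the number of rounds. It therefore does not show how accurate reweighting can be. Moreover, the resulting weights presuppose that every client holds every category. Three questions arise when this fails:

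1. What is the best accuracy that local IS can reach?
2. Can the best weights be found separately by each client?
3. Could an entirely different protocol do much better?

The last question is the hardest. Clients with overlapping categories know much of each other's data. They can combine category losses with negative coefficients or describe their losses to the server. A lower bound must cover all such strategies.

### C. Related Work

Recent work on skew includes data augmentation [4] and optimal aggregation weights for independent client biases [5]. Our choice of weights is closest in spirit to that of Chen, Valiant and Valiant [6], who use semidefinite programming for worst-case mean estimation.

The closest lower bounds are due to Arjevani and Shamir [7]. Their multi-round bounds restrict how iterates are generated. Without that restriction, they treat one round with $O(d^2)$ bits in dimension $d$. Later heterogeneous bounds concern zero-respecting methods [8], [9] or Local SGD [10]. Lee *et al.* [11] allow randomly replicated data, again for a restricted class of methods. For i.i.d. data, limits are known for one-shot averaging [12] and for general one-shot protocols [13]. To our knowledge, no earlier bound is nearly tight for every assignment of categories, even for one round. Ours also allows unrestricted protocols with any number of rounds.

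We use several known ideas:

- The one-round case of our communication lemma is a counting argument for the number-on-the-forehead model [14], [15]. The multi-round case is related to tree pointer jumping [16] and uses conditionally independent copies, as in [17].
- The hard losses use the smooth convex interpolation of [18].
- The multi-round algorithm applies the fast dual proximal method [19] to our weights.
- The signed weights resemble those used in population recovery [21].

### D. Contributions & Paper Organization

- We define the *coverage radius* $\Lambda$ of a federation and give IS weights with error $O(\Lambda G/(\mu R))$ (Theorem 1).
- We prove the lower bound $\Omega(\Lambda G/(\mu R\sqrt{\log K}))$ for all protocols (Theorem 2, the main result).
- We show that these weights are optimal up to a constant among methods that combine reweighted local minimizers, and that uncoordinated weights can be $\Omega(\sqrt C)$ times worse (Theorem 3).
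- We show that negative weights can beat all such methods by a factor $\Omega(\log\log K)$ (Theorem 4).

Section II sets up the model and Section III states the results. Section IV gives the algorithms, Section V evaluates two examples, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries and Protocol Framework

**Table I. Main notations.**

| Notation | Description |
|---|---|
| $K,\ C,\ d$ | Numbers of clients, categories and parameters |
| $R,\ B$ | Number of rounds; bits per upload |
| $p,\ p^k,\ q^k$ | Global, local and resampled category distributions |
| $S_k$ | Categories held by client $k$ (the support of $p^k$) |
| $N_i$ | Clients holding category $i$, that is, $\{k: i\in S_k\}$ |
| $\ell_i,\ \theta^*$ | Loss of category $i$; global minimizer |

### A. Federated Learning with Missing Categories

The goal is to minimize
$$\ell(\theta)=\sum_{i=1}^C p_i\ell_i(\theta),\qquad \theta\in\mathbb R^d,$$
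where all $p_i>0$. As in the analysis of [1], the loss $\ell_i$ is the same on every client that holds category $i$. The sets $S_k$ are nonempty, cover all categories, and may overlap. A category may also be a shard or a single sample, so the model includes any replication of a finite dataset.

### B. Importance Sampling and the Coverage Radius

A *design* consists of a probability vector $\pi$ on the clients and a distribution $q^k$ on $S_k$ for each $k$. Training to convergence with distribution $q$ gives
$$\theta(q)=\arg\min_\theta\sum_i q_i\ell_i(\theta).$$

Let $\mathcal V$ be the set of families $v=(v_1,\dots,v_C)$ of Euclidean vectors with $\|v_i\|\le1$ and $\sum_ip_iv_i=0$. They can always be placed in $\mathbb R^C$. Write $v(q)=\sum_iq_iv_i$. The **coverage radius** is
$$\Lambda=\max_{v\in\mathcal V}\ \min_k\ \operatorname{dist}\bigl(0,\operatorname{conv}\{v_i:i\in S_k\}\bigr). \tag{1}$$
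Think of $v_i$ as the normalized gradient of category $i$ at the optimum. Then $\Lambda$ is the largest residual gradient that can be forced on all clients at once, however they reweight. It lies in $[0,1]$.

### C. Protocol Framework

Client $k$ knows the functions $(\ell_i)_{i\in S_k}$ completely and has unlimited computing power. The vector $p$, the sets $S_k$ and the problem parameters are public. A server that holds data counts as an additional client.

In each round of an **$(R,B)$-protocol**, the clients simultaneously upload $B$ bits each. The server then replies with messages of any length. After $R$ rounds it outputs $\hat\theta$. Shared randomness is allowed, and the content of the messages is unrestricted.

## III. Theoretical Results

### A. Convergence with Jointly Chosen Weights

An *instance* is a family of losses satisfying two assumptions.

**Assumption 1 (Curvature).** Each $\ell_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

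**Assumption 2 (Gradients at the optimum).** $\|\nabla\ell_i(\theta^*)\|\le G$ for every $i$.

**Theorem 1 (Achievable error).** *For every federation,*
$$\Lambda^2=\min_{\text{designs}}\ \max_{v\in\mathcal V}\ \sum_k\pi_k\|v(q^k)\|^2. \tag{2}$$
*On every instance, an optimal design satisfies*
$$\Bigl\|\sum_k\pi_k\theta(q^k)-\theta^*\Bigr\|\le\frac{\Lambda G}{\mu},$$
*and $R$ rounds of Algorithm 2 give $\|\hat\theta-\theta^*\|\le 6\Lambda G/(\mu R)$.*

Appendix A contains the proof.

**Remark 1 (Why the weights are coupled).** In (2), one family $v$ is used against all clients. A good design makes different clients err in different directions, which a client-by-client criterion cannot detect.

### B. A Lower Bound for All Protocols

**Theorem 2 (Lower bound).** *Fix any federation with $\Lambda>0$ and integers $R,B\ge1$. Put*
$$\gamma=\frac{\Lambda}{12R\sqrt{\ln 2K}}.$$
*Suppose that $L\ge73\mu/\gamma^2$ and*
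$$d\ge c\,\gamma^{-2}\bigl(\ln 2C+RK^R\ln(RKB)\bigr), \tag{3}$$
*where $c$ is a universal constant. For every $(R,B)$-protocol there is an instance on which, with probability at least $1/3$,*
$$\|\hat\theta-\theta^*\|\ \ge\ \frac{\Lambda G}{216\,\mu R\sqrt{\ln 2K}}. \tag{4}$$
*This instance satisfies $\|\theta^*\|\le G/\mu$ and $\|\nabla\ell_i(\theta)\|\le G+\mu\|\theta\|$ for all $i$ and $\theta$.*

Appendix B contains the proof.

**Remark 2 (Meaning of the bound).** For a fixed federation and fixed $R$, condition (3) allows $B=2^{\Omega(d)}$. Exponentially long messages thus gain at most a factor $O(\sqrt{\log K})$ over the guarantee of Theorem 1, which uses one vector per upload. Since $\|\nabla\ell(\theta)\|\ge\mu\|\theta-\theta^*\|$, the squared gradient norm studied in [1] also remains $\Omega(\Lambda^2G^2/(R^2\log K))$. This holds for any weights, local solver and aggregation rule.

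**Remark 3 (Idea of the proof).** The optimum is one of many candidate points, and each client lacks one coordinate of its address at each level of a tree. The difficulty is to make the losses convex while keeping their gradients small. Definition (1) supplies one separating direction per client, but convexity requires separation for every *set* of clients that share a category. Thresholding a Gaussian projection provides all these separations at once, at a cost of $\sqrt{\log K}$.

### C. Optimal Importance Sampling Strategies

A *resampling method* learns about the losses only through minimizers $\theta(q)$, with each $q$ supported on some $S_k$. It may request any number of them adaptively and combine them in any way. A *local rule* is a map $q^k=\Phi(p^k,p)$ with $q^k$ supported on $S_k$.

**Theorem 3 (Optimality and the need for coordination).** *Let $L\ge3\mu$ and $d\ge C+1$.*

*(a) For every federation and resampling method, there is an instance on which the error is at least $\Lambda G/(72\mu)$ with probability at least $1/2$.*

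*(b) Let $8$ divide $C$. For every local rule $\Phi$, there is a federation with uniform $p$ and $\Lambda\le3/\sqrt C$ that has the following property. Every estimator based on the models $\theta(\Phi(p^k,p))$ has, on some instance, error at least $G/(360\mu)$ with probability at least $1/2$.*

In (b), all categories have the same gradient Lipschitz constant, so knowing these constants does not help.

Part (a) has no logarithmic loss. The next example shows that some loss in Theorem 2 is nevertheless necessary.

**Theorem 4 (Negative weights help).** *For infinitely many $K$ there is a federation with $\Lambda\ge1/256$ and a one-round protocol, with one vector per client, whose error on every instance is at most*
$$\frac{66\,G}{\mu\log_2\log_2K}.$$
*This holds for all $L$ and $d$.*

Appendix C proves both theorems.

## IV. Algorithm Designs

### A. Coordinated Sampling Algorithms

For one round, it suffices to average the local models of an optimal design. For more rounds, the local weights must add up to $p$ exactly. Algorithm 1 arranges this.

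**Algorithm 1: Removing the bias of an optimal design.**

1. Set $\bar q=\sum_k\pi_kq^k$, $\delta=\frac12\|\bar q-p\|_1$ and $a^k=\pi_kq^k$.
2. For each $i$ with $\bar q_i>p_i$, multiply every $a_i^k$ by $p_i/\bar q_i$. For every other $i$, add $p_i-\bar q_i$ to $a_i^k$ for one $k\in N_i$.
3. Set $e_k=\|a^k-\pi_kq^k\|_1$ and $\lambda_k=(\pi_k+e_k/\delta)/3$, reading $e_k/\delta$ as $0$ if $\delta=0$.
4. Drop the clients with $a^k=0$.

Client $k$ then samples from $a^k/m_k$, where $m_k=\|a^k\|_1$. Define
$$f_k=\sum_ia_i^k\ell_i,\qquad \varphi_k=f_k-\frac{\mu m_k}{2}\|\cdot\|^2 .$$
Let $\sigma_0=1$ and $\sigma_{t+1}=(1+\sqrt{1+4\sigma_t^2})/2$. Put $\beta_0=0$ and $\beta_t=(\sigma_{t-1}-1)/\sigma_t\in[0,1]$ for $t\ge1$.

**Algorithm 2: Training with coordinated weights.**

1. In round 1, client $k$ uploads $y_k^0=-\mu m_k\arg\min f_k$.
2. On receiving $(y_k^t)_k$, the server broadcasts $\theta^t=-\mu^{-1}\sum_ky_k^t$.
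3. In round $t+2$, for $t=0,\dots,R-2$, client $k$ computes
$$\hat y_k=y_k^t+\beta_t(y_k^t-y_k^{t-1}),\qquad \tilde\theta=\theta^t+\beta_t(\theta^t-\theta^{t-1}),$$
$$x_k=\arg\min_x\Bigl\{\varphi_k(x)-\langle\hat y_k,x\rangle+\tfrac{\mu\lambda_k}{2}\|x-\tilde\theta\|^2\Bigr\},$$
and uploads $y_k^{t+1}=\hat y_k+\mu\lambda_k(\tilde\theta-x_k)$.
4. The output is $\hat\theta=\theta^{R-1}$.

### B. Practical Issues

The design depends only on $p$ and the sets $S_k$, so it is computed once. Let the columns of $U$ be a basis of $p^\perp$, and let $A$ have columns $\pi_kq^k$. Dualizing the inner maximum in (2) and taking a Schur complement gives the semidefinite program
$$\min_{t\ge0,\,A}\ \sum_it_i\quad\text{subject to}\quad
\begin{pmatrix}U^\top\operatorname{diag}(t)U&U^\top A\\ A^\top U&\operatorname{diag}(A^\top\mathbf 1)\end{pmatrix}\succeq0 .$$
Here $A$ is nonnegative, its entries sum to one, and $A_{ik}=0$ for $i\notin S_k$.

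Every step of Algorithm 2 is Lipschitz in the earlier uploads, with constants independent of $d$. When $\|\theta^*\|\le G/\mu$, rounding to $O(d\log d)$ bits therefore preserves any fixed accuracy, with the other parameters held fixed. This is well within the range covered by Theorem 2.

## V. Evaluation on Explicit Partitions

We evaluate two partitions analytically. In both, $p$ is uniform and each client holds $s$ categories in equal shares, with $2\le s\le C/2$.

*Balanced overlap.* Suppose every pair of categories is held by the same number of clients. The uniform design then has the second moments of sampling without replacement, so (2) gives
$$\Lambda^2\le\frac{C-s}{s(C-1)}.$$
Taking the $v_i$ in (1) to be the vertices of a regular simplex gives equality.

*Consecutive categories.* Suppose $K=C$ and $S_k=\{k,\dots,k+s-1\}$ modulo $C$. Taking the $v_i$ to be the $C$-th roots of unity gives $\Lambda\ge\cos(\pi(s-1)/C)$.

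For $K=C=91$ and $s=10$, the projective plane of order 9 has $\Lambda=0.3$, while the consecutive partition has $\Lambda>0.95$. Along larger projective planes, in the regime of Theorem 2, the best achievable errors differ by a factor $\Omega(\sqrt{s/\log K})$. Yet all clients in both federations have the same histogram up to relabeling, and hence the same value of $\|p^k-p\|$.

## VI. Conclusion

The coverage radius determines what local importance sampling can achieve when categories are missing. Jointly chosen weights are within a factor $O(\sqrt{\log K})$ of the best possible protocol, while separately chosen weights can be polynomially worse in one-shot aggregation.

Several points remain open. The largest gain of general protocols lies between $\log\log K$ and $\sqrt{\log K}$. Theorem 2 covers $R=O(\Lambda\sqrt{L/(\mu\log K)})$ and needs dimension exponential in $R$. Some restriction on $R$ is necessary, because accelerated gradient descent converges linearly. Finally, our upper bounds assume convexity, shared category losses and exact local solutions.

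## Appendix A. Proof of the Convergence Theorem

### A. Proof Preparations

We use the FISTA guarantee [20, Theorem 10.34]. Let $D$ be the sum of a convex $L_0$-smooth function and a proper closed convex function on a Euclidean space, with minimizer $y^*$. FISTA with step $1/L_0$ satisfies $D(y^t)-D(y^*)\le2L_0\|y^0-y^*\|^2/(t+1)^2$ for $t\ge1$.

**Lemma 1.** *Let nonzero vectors $a^k\ge0$ sum to $p$, and let $\lambda_k>0$ sum to at most $1$. Suppose $\sum_k\|v(a^k)\|^2/\lambda_k\le\Lambda_0^2$ for all $v\in\mathcal V$. Then Algorithm 2 satisfies $\|\theta^t-\theta^*\|\le2\Lambda_0G/(\mu(t+1))$ for all $t\ge0$.*

*Proof.* Each $\varphi_k$ is convex. With $\varphi_k^*$ its conjugate, put
$$D(y)=\frac1{2\mu}\Bigl\|\sum_ky_k\Bigr\|^2+\sum_k\varphi_k^*(y_k),\qquad y_k^*=\nabla\varphi_k(\theta^*).$$
Since $\sum_ky_k^*=-\mu\theta^*$ and $\theta^*\in\partial\varphi_k^*(y_k^*)$, expanding the square gives
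$$D(y)-D(y^*)\ge\frac1{2\mu}\Bigl\|\sum_k(y_k-y_k^*)\Bigr\|^2. \tag{5}$$

Use the norm $\|y\|_\lambda^2=\sum_k\|y_k\|^2/\lambda_k$. Cauchy–Schwarz gives $\|\sum_ky_k\|\le\|y\|_\lambda$, so the first term of $D$ is $(1/\mu)$-smooth. The optimality condition for $x_k$ reads $y_k^{t+1}=\nabla\varphi_k(x_k)$, or equivalently
$$y_k^{t+1}=\operatorname{prox}_{\mu\lambda_k\varphi_k^*}(\hat y_k+\mu\lambda_k\tilde\theta). \tag{6}$$
This is FISTA for $D$ in the norm $\|\cdot\|_\lambda$.

Let $u=\arg\min f_k-\theta^*$. Strong convexity gives $\langle\nabla f_k(\theta^*),u\rangle\le-\mu m_k\|u\|^2$, so
$$\|y_k^0-y_k^*\|=\|\nabla f_k(\theta^*)+\mu m_ku\|\le\|\nabla f_k(\theta^*)\|. \tag{7}$$
The family $v_i=\nabla\ell_i(\theta^*)/G$ lies in $\mathcal V$. Hence $\|y^0-y^*\|_\lambda\le\Lambda_0G$, which proves the claim for $t=0$. For $t\ge1$, combine (5) with the FISTA guarantee. ∎

### B. Proof of Theorem 1

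The Gram matrices of the families in $\mathcal V$ form the compact convex set $\mathcal M=\{\Sigma\succeq0:\Sigma_{ii}\le1,\ \Sigma p=0\}$. Let $\mathcal Q$ be the convex hull of the matrices $qq^\top$, where $q$ is a distribution on some $S_k$. By (1) and the minimax theorem,
$$\Lambda^2=\max_{\Sigma\in\mathcal M}\min_{Q\in\mathcal Q}\langle\Sigma,Q\rangle=\min_{Q\in\mathcal Q}\max_{\Sigma\in\mathcal M}\langle\Sigma,Q\rangle .$$
An optimal $Q$ is a finite mixture. Replace the distributions belonging to each client by their weighted mean. By convexity this does not increase $\langle\Sigma,Q\rangle$ for any $\Sigma\in\mathcal M$, which proves (2).

With $v_i=\nabla\ell_i(\theta^*)/G$, strong convexity gives $\|\theta(q^k)-\theta^*\|\le G\|v(q^k)\|/\mu$. Jensen's inequality and (2) give the one-round bound.

Now consider Algorithm 1. Let $I=\{i:\bar q_i>p_i\}$. The scalar family $v_i=\mathbf 1\{i\in I\}-p(I)$ lies in $\mathcal V$ and has $v(\bar q)=\delta$. Hence $\delta\le\Lambda$ by (2). Also $\sum_ke_k=2\delta$, so $\sum_k\lambda_k\le1$. For any $v\in\mathcal V$, Cauchy–Schwarz gives
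$$\|v(a^k)\|^2\le\bigl(\pi_k\|v(q^k)\|+e_k\bigr)^2\le3\lambda_k\bigl(\pi_k\|v(q^k)\|^2+\delta e_k\bigr).$$
Therefore $\sum_k\|v(a^k)\|^2/\lambda_k\le3(\Lambda^2+2\delta^2)\le9\Lambda^2$. Apply Lemma 1 with $\Lambda_0=3\Lambda$ and $t=R-1$. ∎

## Appendix B. Proof of the Lower Bound

### A. Proof Preparations

Since $\Lambda>0$, we have $K\ge2$. Put $w=2\sqrt{\ln2K}$.

**Lemma 2 (Separation for all sets of clients).** *There are numbers $\nu_A\ge0$ and $c_{i,A}$, indexed by categories $i$ and subsets $A\subseteq[K]$, such that:*

*(i) $\sum_A\nu_A\le2w$ and $\sum_A\nu_Ac_{i,A}^2\le4w$;*

*(ii) $\sum_ip_ic_{i,A}=0$ and $\sum_A\nu_Ac_{i,A}=0$;*

*(iii) $\sum_{A:\,A\cap D\ne\emptyset}\nu_Ac_{i,A}\ge\Lambda$ for every nonempty $D\subseteq N_i$.*

*Proof.* Let $v$ attain (1). Let $u_k$ be the unit vector pointing to the point of $\operatorname{conv}\{v_i:i\in S_k\}$ nearest the origin. Then
$$\langle u_k,v_i\rangle\ge\Lambda\qquad\text{for all }k\in N_i. \tag{8}$$
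Let $\xi$ be a standard Gaussian vector, and put $Z_k=\langle u_k,\xi\rangle$ and $W=\max_k|Z_k|$. Jensen's inequality gives $e^{\mathbb EW^2/4}\le\sum_k\mathbb Ee^{Z_k^2/4}=\sqrt2K$. Hence $\mathbb EW^2\le w^2$.

On pairs $(\xi,\tau)$, let $\nu$ be the product of Gaussian and Lebesgue measure, restricted to $|\tau|\le W$. Let $\nu_A$ be the measure of the region where $\{k:Z_k\ge\tau\}=A$. Let $c_{i,A}$ be the mean of $\langle v_i,\xi\rangle$ on this region, or $0$ if $\nu_A=0$.

For (i), the total mass is $2\mathbb EW\le2w$. By Jensen's inequality and Cauchy–Schwarz,
$$\sum_A\nu_Ac_{i,A}^2\le2\,\mathbb E\bigl[W\langle v_i,\xi\rangle^2\bigr]\le2\sqrt3\,w .$$

The first identity in (ii) follows from $\sum_ip_iv_i=0$. The second sum equals $2\mathbb E[W\langle v_i,\xi\rangle]$, which vanishes because $W$ is even in $\xi$.

For (iii), put $\phi(\xi)=\max_{k\in D}Z_k$. Integrating over $\tau$ and then using Gaussian integration by parts gives
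$$\sum_{A\cap D\ne\emptyset}\nu_Ac_{i,A}=\mathbb E\bigl[(\phi+W)\langle v_i,\xi\rangle\bigr]=\mathbb E\bigl[\phi\,\langle v_i,\xi\rangle\bigr]=\mathbb E\langle\nabla\phi,v_i\rangle .$$
Almost everywhere, $\nabla\phi=u_k$ for some $k\in D$. Now apply (8). ∎

**A pointer game.** Let $\Omega$ be a finite alphabet. Consider the tree whose nodes at depth $r\le R$ are the sequences $(\omega^1,\dots,\omega^r)\in(\Omega^K)^r$. The input consists of tables
$$X_k^r:(\Omega^K)^{r-1}\to\Omega\quad(k\in[K],\ r\in[R]),\qquad F:(\Omega^K)^R\to\{\pm1\},$$
with independent uniform entries. They select a leaf $h^*$ through the recursion $\omega_k^r=X_k^r(\omega^1,\dots,\omega^{r-1})$.

Player $k$ sees all tables except $X_k^1,\dots,X_k^R$. In each of $R$ rounds, the players simultaneously broadcast $B$ bits each. A referee then guesses $F(h^*)$ from the transcript.

**Lemma 3.** *Let $Q=144R^3KB$. There is an alphabet with $|\Omega|\le Q^{5K^{R-1}}$ for which every protocol succeeds with probability at most $2/3$.*

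*Proof.* By fixing the randomness, assume that the protocol is deterministic. Set
$$M_{R+1}=1,\qquad M_r=QM_{r+1}^K,\qquad|\Omega|=12RKM_1^2 .$$
Since $M_1\le Q^{2K^{R-1}}$, the size bound holds.

For a variable $Y$ with values in a finite set $\mathcal Y$, define the deficiency
$$\operatorname{Def}(Y\mid V)=\log_2|\mathcal Y|-H(Y\mid V).$$
It is nonnegative and obeys the chain rule. The deficiency of a tuple is at least the sum of the deficiencies of disjoint subtuples. By Pinsker's inequality, a distribution with deficiency $x$ is within total variation distance $\sqrt x$ of uniform.

*The invariant.* We build many correlated inputs whose transcripts together have a short description. Let $Y^r=(X^{r+1},\dots,X^R,F)$ denote the tables below level $r$.

At stage $r$ there are $n_r$ random prefixes $U_j$, each a value of $(X^1,\dots,X^r)$, and one common suffix $Y^r$. Prefix $U_j$ selects a node $h_j$ at depth $r$. Call $j$ *isolated* if no other index selects the same node. Let $V_r$ list all prefixes and, for every $j$, the first $r$ rounds of the transcript on input $(U_j,Y^r)$. We maintain three properties:

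1. Every input $(U_j,Y^r)$ is uniformly distributed.
2. $\operatorname{Def}(Y^r\mid V_r)\le\varepsilon_rn_r$.
3. The expected fraction of non-isolated indices is at most $\delta_r$.

At stage $0$, take one empty prefix and $\varepsilon_0=\delta_0=0$.

*Copying the next tables.* Let $r<R$, $M=M_{r+1}$ and $T_k=X_k^{r+1}$. Start from $(V_r,Y^{r+1},T_1,\dots,T_K)$. For $k=1,\dots,K$ in turn, replace $T_k$ by $M$ independent samples $T_k^1,\dots,T_k^M$ from its conditional distribution given all other variables currently present. Write $\mathbf T$ for the collection of all copies.

Each new copy has the same joint law with the other variables as the table it replaces. Thus, for every $a\in[M]^K$,
$$(V_r,Y^{r+1},T_1^{a_1},\dots,T_K^{a_K})\ \overset{\text{law}}=\ (V_r,Y^{r+1},T_1,\dots,T_K). \tag{9}$$
In one copying step, let $O$ denote the other tables present. The total deficiency given $V_r$ changes from $\operatorname{Def}(O\mid V_r)+\operatorname{Def}(T_k\mid O,V_r)$ to $\operatorname{Def}(O\mid V_r)+M\operatorname{Def}(T_k\mid O,V_r)$. It therefore grows by a factor of at most $M$, and
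$$\operatorname{Def}(\mathbf T,Y^{r+1}\mid V_r)\le M^K\varepsilon_rn_r. \tag{10}$$

The new prefixes are $U_{j,a}=(U_j,T_1^{a_1},\dots,T_K^{a_K})$, so $n_{r+1}=M^Kn_r$. Property 1 follows from (9).

*Counting the new messages.* By (9), the first $r$ rounds on input $(j,a)$ almost surely agree with the transcript recorded for $j$ in $V_r$. Player $k$ does not see $T_k^{a_k}$, so its next message does not depend on $a_k$. All new messages are therefore described by $n_rKM^{K-1}B$ bits. These bits, $V_r$ and $\mathbf T$ determine $V_{r+1}$. By (10), Property 2 holds with
$$\varepsilon_{r+1}=\varepsilon_r+KB/M_{r+1}. \tag{11}$$

*Keeping the nodes distinct.* Condition on a value of $V_r$, which fixes the nodes $h_j$. For each isolated $j$, consider the entries $E_j=(T_k^b(h_j))_{k\in[K],\,b\in[M]}$. These are disjoint subtuples of $\mathbf T$. By (10), the expected sum of their deficiencies is at most $M^K\varepsilon_rn_r$.

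Say that $E_j$ has a collision if $T_k^b(h_j)=T_k^{b'}(h_j)$ for some $k$ and $b\ne b'$. For uniform entries, this has probability at most $KM^2/|\Omega|\le1/(12R)$. If $j$ is isolated and $E_j$ has no collision, every new index $(j,a)$ is isolated. Pinsker's and Jensen's inequalities give Property 3 with
$$\delta_{r+1}=\delta_r+\frac1{12R}+\sqrt{M_{r+1}^K\varepsilon_r}. \tag{12}$$

*The final guess.* At stage $R$ we have $Y^R=F$, and $V_R$ determines the referee's guess on every input $j$. The isolated indices refer to distinct entries of $F$. Apply Pinsker's and Jensen's inequalities once more and average over $j$. By Property 1, the success probability is at most
$$\frac12+\delta_R+\sqrt{\varepsilon_R}=\frac12+\frac1{12}+\sum_{r=1}^R\sqrt{M_{r+1}^K\varepsilon_r}.$$
The $M_r$ are decreasing, so (11) gives $\varepsilon_r\le RKB/M_r$. Each square root is thus at most $\sqrt{RKB/Q}=1/(12R)$. The total is at most $2/3$. ∎

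### B. Proof of Theorem 2

We turn each input of the pointer game into an instance whose minimizer reveals $F(h^*)$.

*Step 1: embedding the leaves.* For a leaf $h=(\omega^1,\dots,\omega^R)$, a level $r$ and a set $A\subseteq[K]$, form the label
$$\bigl(r,\ A,\ \omega^1,\dots,\omega^{r-1},\ (\omega_k^r)_{k\in A}\bigr).$$
Assign orthonormal vectors to distinct labels, and write $e_{r,A}(h)$ for the vector of this label. Define
$$x(h)=\sum_{r,A}\sqrt{\frac{\nu_A}{2wR}}\;e_{r,A}(h),\qquad b_i(h)=\sum_{r,A}\sqrt{\frac{\nu_A}{4wR}}\;c_{i,A}\,e_{r,A}(h).$$
By Lemma 2, these vectors have norm at most $1$, and $\sum_ip_ib_i(h)=0$.

Let $\mathcal H_i$ be the set of leaves satisfying $\omega_k^r=X_k^r(\omega^1,\dots,\omega^{r-1})$ for all $r$ and all $k\notin N_i$. Every $\mathcal H_i$ contains $h^*$.

Take distinct $h,h'\in\mathcal H_i$. Let $r_0$ be the first level at which they differ, and let $D$ be the set of coordinates that differ there. Their earlier levels agree, so $D\subseteq N_i$. Compare their labels:

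- For $r<r_0$, all labels agree.
- For $r=r_0$, the labels differ exactly when $A\cap D\ne\emptyset$.
- For $r>r_0$, all labels differ.

Lemma 2(ii) cancels the contribution of each level after $r_0$. Lemma 2(iii) then gives
$$\langle b_i(h),x(h)-x(h')\rangle=\frac1{\sqrt8\,wR}\sum_{A\cap D\ne\emptyset}\nu_Ac_{i,A}\ge\frac{\Lambda}{\sqrt8\,wR}\ge2\gamma. \tag{13}$$

*Step 2: reducing the dimension.* We use the Johnson–Lindenstrauss lemma [22] in its inner product form. For any $n\ge2$ vectors of norm at most $1$ and any $\epsilon\in(0,1)$, some linear map into dimension $O(\epsilon^{-2}\ln n)$ changes every inner product, including the squared norms, by at most $\epsilon$.

Apply it with $\epsilon=\gamma/2$ to the $(C+1)|\Omega|^{KR}$ vectors $x(h)$ and $b_i(h)$. By (3) and Lemma 3, we obtain a map $P$ into $\mathbb R^{d-1}$. This map does not depend on the tables. Put
$$\rho=\frac{\gamma G}{18\mu},\qquad\theta_h=\rho\,\bigl(Px(h),F(h)\bigr),\qquad g_{i,h}=\frac G2\,\bigl(Pb_i(h),0\bigr),$$
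and let $s_{i,h}=g_{i,h}-\mu\theta_h$. Since $\gamma\le1/12$,
$$\|\theta_h\|\le\tfrac32\rho,\qquad\|g_{i,h}\|\le0.52\,G,\qquad\|s_{i,h}\|\le0.53\,G .$$
Linearity gives $\sum_ip_ig_{i,h}=0$.

Let $L'=L-\mu\ge72\mu/\gamma^2$. After applying $P$, the inner product in (13) is still at least $\gamma$. So for distinct $h,h'\in\mathcal H_i$,
$$\langle g_{i,h'},\theta_{h'}-\theta_h\rangle\ge\frac{\rho G\gamma}2\ge\frac{9\mu\rho^2}2+\frac{G^2}{L'}\ge\frac\mu2\|\theta_h-\theta_{h'}\|^2+\frac{\|s_{i,h}-s_{i,h'}\|^2}{2L'}. \tag{14}$$

*Step 3: defining the losses.* For $h\in\mathcal H_i$, define the affine function
$$\phi_{i,h}(z)=\langle s_{i,h},z-\theta_h\rangle-\frac\mu2\|\theta_h\|^2+\frac{\|s_{i,h}\|^2}{2L'} .$$
Let $\phi_i=\max_{h\in\mathcal H_i}\phi_{i,h}$ and
$$\ell_i(\theta)=\frac\mu2\|\theta\|^2+\min_z\Bigl\{\phi_i(z)+\frac{L'}2\|\theta-z\|^2\Bigr\}.$$
The second term is a Moreau envelope. It is convex and $L'$-smooth, and its gradient at $\theta$ is $s$ exactly when $s\in\partial\phi_i(\theta-s/L')$. Hence Assumption 1 holds, and $\|\nabla\ell_i(\theta)\|\le G+\mu\|\theta\|$.

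At $z=\theta_h-s_{i,h}/L'$, direct expansion gives
$$\phi_{i,h}(z)-\phi_{i,h'}(z)=\langle g_{i,h'},\theta_{h'}-\theta_h\rangle-\frac\mu2\|\theta_h-\theta_{h'}\|^2-\frac{\|s_{i,h}-s_{i,h'}\|^2}{2L'} .$$
This is nonnegative by (14), so $s_{i,h}\in\partial\phi_i(z)$. Therefore $\nabla\ell_i(\theta_h)=g_{i,h}$ for every $h\in\mathcal H_i$.

In particular, $\nabla\ell(\theta_{h^*})=\sum_ip_ig_{i,h^*}=0$. Thus $\theta^*=\theta_{h^*}$, Assumption 2 holds, and $\|\theta^*\|\le G/\mu$.

*Step 4: the reduction.* The loss $\ell_i$ depends only on $F$ and on the tables $X_k^r$ with $k\notin N_i$. Player $k$ can therefore construct every loss held by client $k$. The players simulate the given protocol by broadcasting their uploads and computing the server's replies themselves. The referee outputs the sign of the last coordinate of $\hat\theta$.

The last coordinate of $\theta^*$ is $\rho F(h^*)$, so the referee is correct whenever $\|\hat\theta-\theta^*\|<\rho$. By Lemma 3, the error is at least $\rho$ with probability at least $1/3$ over the input and the protocol's randomness. The same holds for some fixed input. Finally, $\rho$ equals the right side of (4). ∎

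## Appendix C. Proofs on the Optimal IS Strategies

### A. Proof of Theorem 3

**Lemma 4.** *Let $v\in\mathcal V$ and $\lambda>0$. There are two instances whose minimizers are at least $\lambda G/(36\mu)$ apart and which have the same $\theta(q)$ whenever $\|v(q)\|\ge\lambda$.*

*Proof.* Write $\theta=(x,y)\in\mathbb R^{d-1}\times\mathbb R$ and put $r=\lambda G/(2\mu)$. Define
$$\psi(\theta)=\frac{\mu}{12r^3}\,y\,(r^2-\|\theta\|^2)_+^2,\qquad\ell_i^\pm(\theta)=\mu\|\theta\|^2-G\langle v_i,x\rangle\pm\psi(\theta).$$
Let $u=r^2-\|\theta\|^2$, and let $e$ be the last basis vector. Where $u>0$, the Hessian of $yu^2$ is
$$-4u(e\theta^\top+\theta e^\top)+8y\,\theta\theta^\top-4yuI .$$
Its norm is at most $r(12u+8\|\theta\|^2)\le12r^3$. Since $\psi$ is continuously differentiable, it is $\mu$-smooth. Hence $\ell_i^\pm$ is $\mu$-strongly convex and $3\mu$-smooth. Also $\nabla\ell_i^\pm-\nabla\ell^\pm=-(Gv_i,0)$, which gives Assumption 2.

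If $\|v(q)\|\ge\lambda$, then $\nabla\psi$ vanishes at $(Gv(q)/(2\mu),0)$. This point is therefore $\theta(q)$ in both instances.

The global losses are even in $x$ and are exchanged by $y\mapsto-y$. Their minimizers thus have the form $(0,y^*)$ and $(0,-y^*)$. By smoothness, $|y^*|\ge\|\nabla\psi(0)\|/(3\mu)=r/36$. ∎

An estimator with the same output distribution on both instances has, on one of them, error at least $\lambda G/(72\mu)$ with probability at least $1/2$.

*Part (a).* The case $\Lambda=0$ is trivial. Otherwise, apply Lemma 4 with a maximizer of (1) and $\lambda=\Lambda$.

*Part (b).* Let $p$ be uniform, and let $\Phi_S$ be the output of the rule for the uniform histogram on $S$. Choose sets $A,S\subseteq[C]$ uniformly subject to
$$|A|=|S|=C/2,\qquad|S\cap A|=3C/8 .$$
Given $S$, each of its elements lies outside $A$ with probability $1/4$. Markov's inequality gives $\Pr[\Phi_S(A)\ge3/5]\ge3/8$. Fix a set $A$ for which at least a $3/8$ fraction of the admissible sets $S$ satisfy $\Phi_S(A)\ge3/5$.

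Create one client for each such $S$, with the uniform histogram on $S$. Let these clients together own a third of the data. They contribute at most $2/(3C)$ to each category. Add $C$ single-category clients to make the global distribution uniform.

Take the scalars $v_i=1$ on $A$ and $v_i=-1$ elsewhere. Under the rule, every client has $|v(q^k)|\ge1/5$. Lemma 4 gives the error bound $G/(360\mu)$.

It remains to bound $\Lambda$. Let $q_S$ spread mass $1/2$ uniformly on each of $S\cap A$ and $S\setminus A$. For a uniform admissible $S$ and any $v\in\mathcal V$, the vector $v(q_S)$ has mean zero. It is half the sum of two independent sample means taken without replacement, so
$$\mathbb E\|v(q_S)\|^2\le\frac14\Bigl(\frac8{3C}+\frac8C\Bigr)=\frac8{3C}.$$
Restricting to the retained sets multiplies this by at most $8/3$. By (2), $\Lambda\le8/(3\sqrt C)\le3/\sqrt C$. ∎

### B. Proof of Theorem 4

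Fix an integer $T\ge1$ and let $n=2^{20}T2^T$. Index both categories and clients by $\{\pm1\}^n$, let $p$ be uniform, and set
$$S_k=\{i:\langle i,k\rangle\ge n/256\}.$$
The family $v_i=i/\sqrt n$ shows that $\Lambda\ge1/256$. We show that a typical client can use signed weights to simulate $T$ rounds by itself.

**Lemma 5.** *For $1\le m\le T2^T$, there are signed weights $w^k$ supported on $S_k$, with $\sum_iw_i^k=1$ and $\|w^k\|_1\le8^m$, that have the following property. If vectors $z_i$ lie in a ball of radius $Z$ and have mean $\bar z$, then for uniform $k$,*
$$\mathbb E_k\Bigl\|\sum_iw_i^kz_i-\bar z\Bigr\|\le3\cdot8^{-m}Z .$$

*Proof.* Take the nodes $t_j=(1+j/m)/128$ for $0\le j<m$. Let $\alpha_j$ be the Lagrange coefficients for evaluation at $0$. Then $\sum_j\alpha_j=1$, and $\sum_j\alpha_jt_j^e=0$ for $1\le e<m$. Moreover,
$$|\alpha_j|=\prod_{l\ne j}\frac{m+l}{|l-j|}\le\binom{2m-1}m\binom{m-1}j,\qquad\text{so}\quad\sum_j|\alpha_j|\le8^m .$$

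Let $P_t(i\mid k)=\prod_{l=1}^n\frac{1+t\,i_lk_l}2$. This convolution kernel multiplies Fourier coefficients of degree $e$ by $t^e$. Since $t_j\le1/64$, every nonconstant multiplier of $\sum_j\alpha_jP_{t_j}$ has absolute value at most $8^m64^{-m}=8^{-m}$.

By Hoeffding's inequality, $P_{t_j}(\cdot\mid k)$ puts mass at most $e^{-n/2^{17}}\le64^{-m}$ outside $S_k$. Condition each $P_{t_j}(\cdot\mid k)$ on $S_k$, and let $w^k$ be the combination of the conditioned distributions with coefficients $\alpha_j$. This is still a convolution kernel, and its multipliers change by at most $2\cdot8^m64^{-m}$. Parseval's identity and Jensen's inequality complete the proof. ∎

*The ideal run.* Run Algorithm 2 with one virtual client per category $i$, holding only $\ell_i$ with weight $p_i$, and with $\lambda_i=p_i$. Lemma 1 applies with $\Lambda_0=1$, so
$$\|\theta^{T-1}-\theta^*\|\le\frac{2G}{\mu T}. \tag{15}$$
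Put $z_i^t=-y_i^t/(\mu p_i)$. Then $\theta^t$ is the mean of the $z_i^t$. By (6),
$$z_i^{t+1}=J_i\bigl((1+\beta_t)(z_i^t-\theta^t)-\beta_t(z_i^{t-1}-\theta^{t-1})\bigr), \tag{16}$$
where $J_i$ is a nonexpansive map determined by $\ell_i$.

The points $z_i^*=\theta^*-\nabla\ell_i(\theta^*)/\mu$ form a fixed point of this recursion. By (7), $\|z_i^0-z_i^*\|\le G/\mu$. Each step of (16) multiplies the largest deviation so far by at most $6$. Hence $\|z_i^t-\theta^*\|\le2\cdot6^tG/\mu$.

*The local simulation.* Client $k$ runs (16) for $i\in S_k$, starting from the same points $z_i^0=\arg\min\ell_i$. At time $t=0,\dots,T-1$, it replaces the mean by the signed combination of Lemma 5 with
$$m_t=T2^{T-t}.$$
Let $\zeta_{k,t}$ be the error of this combination when applied to the *ideal* vectors $z_i^t$. These vectors do not depend on $k$, so Lemma 5 gives $\mathbb E_k\zeta_{k,t}\le6^{t+1}8^{-m_t}G/\mu$.

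Let $E_{k,t}$ be the largest distance, up to time $t$, between a simulated vector or mean and its ideal value. With $E_{k,-1}=0$, recursion (16) gives
$$E_{k,t}\le6\cdot8^{m_t}E_{k,t-1}+\zeta_{k,t}.$$
Since $m_t-\sum_{s=t+1}^{T-1}m_s=2T$, unrolling yields
$$\mathbb E_kE_{k,T-1}\le T\,6^T\,8^{-2T}\,\frac G\mu\le\frac G{\mu T}.$$

Each client uploads its final simulated mean, and the server averages the uploads. Together with (15), this gives error at most $3G/(\mu T)$. Finally, $\log_2\log_2K=20+T+\log_2T\le22T$. ∎
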